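# Sharp thresholds for distribution-free screening of spatially variable genes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial transcriptomics measures $p$ genes at $n$ tissue locations, and a basic task is to find the genes whose means differ between unknown spatial domains. Wang, Huang, Chen, Liu and Xi (2026) proved that their MM-test is selection consistent when $p$ is polynomial in $n$, enough moments are bounded, and every relevant gene has a strong enough signal in its $r$-nearest-neighbor means. We determine how much signal is needed, assuming only a second-moment bound and allowing arbitrary dependence among genes. For spatial coordinates with $r=o(n)$ and $\log p=o(n)$, the threshold for the mean squared signal has order $1/r+(\log p)/n$. For a general distance matrix we find the exact constant, under a mild regularity condition and outside one critical regime. We then show that only a few marker genes need to be this strong. A joint procedure selects all the others at the level $(\log p)/n$, which cannot be improved even when the domains are known. Both procedures also give finite-sample control of the false discovery rate.

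## 1 Introduction

Spatial transcriptomics records gene expression together with the position of each measured spot. Tissue domains are usually found by clustering the spots. Most genes carry no information about the domains, so the analysis starts by screening for spatially variable genes (SVGs).

A satisfactory theory of SVG screening has to meet several demands:

- The domains are unknown, and the spots may have any geometry.
- The number of genes may be very large.
- The counts are over-dispersed, so high moments should not be needed.
- Genes are dependent, and the false discovery rate (FDR) must be controlled regardless.
- The signal condition should be necessary as well as sufficient.

In computational biology, most SVG tests are quadratic forms in the expression values. Su et al. (2026) characterize their consistency through the spectrum of the kernel. The closest work to ours is Wang et al. (2026). With $r=n^\beta$ neighbors, $s$ relevant genes and $q$ bounded moments, their Theorem 1 bounds the selection error of the MM-test by a multiple of
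$$(p-s)r^{-c_1q+1/\beta}+sr^{-c_2q+1/\beta}+o(1).$$
Their signal condition asks that local means differ from the global mean by $r^{-\vartheta}$ on average, with $\vartheta<1/2$. Its formal version is in an appendix that was not available to us. We therefore read it generously, as $\Delta_j\gtrsim r^{-1+\gamma}$ for some fixed $\gamma>0$, where $\Delta_j$ is the mean squared difference. Their theorems give no lower bound.

In statistics, sharp selection thresholds are known for Gaussian sequence and group models (Butucea et al., 2018, 2023). Under two moments, the mean of i.i.d. vectors can be estimated at the Gaussian rate (Catoni and Giulini, 2017; Lugosi and Mendelson, 2019), and Lee and Valiant (2022) and Gupta et al. (2024) study the constants. These estimation methods give the order of magnitude in our Theorem 1. They do not identify the selection constant or the effect of latent labels, and they do not use the fact that all genes share the same domains.

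Section 3 constructs a marginal and a joint procedure. Theorems 1 and 2 bound their selection errors in finite samples, Theorem 3 gives the lower bounds, and Theorem 4 treats the FDR. For spatial coordinates, the results compare as follows.

| | Moments | Dimension | Signal needed for every relevant gene |
|---|---|---|---|
| Wang et al. (2026) | $q$ large | polynomial $p$ | $r^{-1+\gamma}$ |
| Theorem 1 | 2 | $\log p=o(n)$ | order $1/r+(\log p)/n$, optimal |
| Theorem 2, given markers | 2 | $\log p=o(n)$ | order $(\log p)/n$, optimal |

## 2 Motivation

Two informal observations explain the results.

First, scatter two labels at random over the tissue, and let a gene have a different mean under each label. Its local means fluctuate, so $\Delta_j\asymp1/r$. Yet its measurements are i.i.d. draws from a mixture, which is itself an admissible null distribution. A signal of size $1/r$ can therefore be invisible. This obstacle does not arise in Gaussian testing with known variance, where the noise level can be subtracted (Ingster and Suslina, 2003).

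Second, with $K$ domains the centered mean profiles of all genes lie in one subspace of dimension at most $K-1$. A few strong genes can reveal this subspace, and weak genes then need to be tested only within it. If the subspace is learned on separate spots, dependence among genes does no harm.

## 3 Model setup and the mixture statistic

### 3.1 Model setup

The rows $\mathbf x_i=(x_{i1},\dots,x_{ip})$, $i\in[n]$, are independent. Spot $i$ has a fixed unknown label $k_i\in[K]$, and $x_{ij}$ has distribution $F_{k_ij}$ with mean $\mu_{k_ij}$. Gene $j$ belongs to $S_1$ if these means are not all equal, and to $S_0$ otherwise. Let $s=\#S_1\ge1$ and $\mu_{0j}=n^{-1}\sum_i\mu_{k_ij}$. No mean–variance relation is assumed, and a null gene may have different distributions in different domains.

Given centers $m_j$ and scales $\sigma_j>0$, put $y_{ij}=(x_{ij}-m_j)/\sigma_j$ and $\mathbf y_j=(y_{ij})_{i\in[n]}$. The *profile* $\theta_j\in\mathbb R^n$ has entries $(\mu_{k_ij}-\mu_{0j})/\sigma_j$.

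Let $\mathfrak N(i)$ be the $r$ nearest neighbors of $i$ under a fixed distance matrix, where $2\le r\le n/2$. Define
$$W_{il}=r^{-1}1\{l\in\mathfrak N(i)\},\qquad H=W-n^{-1}\mathbf 1\mathbf 1^\top,\qquad A=H^\top H .$$
Then $H\mathbf 1=0$. Write $a=\|A\|$ for the operator norm, $d=\operatorname{tr}A=n/r-1$, and $A_{\max}=\max_iA_{ii}$. The *signal* of gene $j$ is
$$\Delta_j=\frac{\|H\theta_j\|^2}{n}=\frac1{n\sigma_j^2}\sum_{i=1}^n\Big(\frac1r\sum_{l\in\mathfrak N(i)}\mu_{k_lj}-\mu_{0j}\Big)^2 .$$
For $j\in S_1$, the *shared signal* is
$$\Delta_j^\star=\Delta_j/\omega_j^2,\qquad \omega_j=\min\Big\{\|b\|_1:\ \theta_j=\sum_{l=1}^pb_l\theta_l\Big\}.$$
Since $\omega_j\le1$, we have $\Delta_j^\star\ge\Delta_j$. Finally, let $K_0\le K-1$ be the dimension of the span of the profiles.

**Example 1 (Marker genes).** Suppose that each domain has at least $\alpha n$ spots whose neighborhoods lie inside it. Suppose also that each domain has a marker, meaning a gene whose profile is constant outside the domain and higher by at least $b_0$ inside it. Let $\theta_j(k)$ be the value of $\theta_j$ on domain $k$. Expanding $\theta_j$ in the markers gives $\omega_j\le\sum_k|\theta_j(k)|/b_0$, while $\Delta_j\ge\alpha\sum_k\theta_j(k)^2$. Hence $\Delta_j^\star\ge\alpha b_0^2/K$ for every relevant gene, however weak.

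### 3.2 Mixture statistic

Let $G$ be a nonzero $n\times n$ matrix, and put $a_G=\|G\|^2$ and $d_G=\|G\|_F^2$. For $L>0$ and $0\le\ell\le L$, define
$$Q_G(L)=\min_{0<\eta<1/a_G}\frac{2L-\log\det(I-\eta G^\top G)}{\eta},\qquad \tau_L=\frac{d_G}{Q_G(L)},$$
$$U_G(L,\ell)=Q_G(L)\Big\{1+\sqrt{(1-\tau_L^2)\,\ell/L}\Big\}^2 .$$
Let $\eta_L$ be a minimizer. The number $Q_G(L)$ is the Chernoff bound for the upper $e^{-L}$ quantile of $\|Gz\|^2$, where $z\sim N(0,I_n)$. The inequalities $x\le-\log(1-x)\le x/(1-x)$ give
$$d_G+2a_GL\le Q_G(L)\le\big(\sqrt{d_G}+\sqrt{2a_GL}\big)^2. \tag{1}$$
By its definition, $Q_G(L)$ is nondecreasing and $Q_G(L)/L$ is nonincreasing. We omit the subscript when $G=H$.

For $c\in(0,1]$ and $\lambda,y\in\mathbb R^n$, we replace the linear form $\lambda^\top y$ by
$$Y_c(\lambda;y)=\sum_{i=1}^n\log\Big(1+\lambda_iy_i+\frac{2+c}6\lambda_i^2y_i^2\Big)+\frac{1-c}6\|\lambda\|^2 .$$
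The parameter $c$ balances the error exponents for false inclusion and false exclusion. Following the method of mixtures (Robbins, 1970), set
$$\mathcal E_{L,\ell}(y)=\det(I-\eta_LG^\top G)^{1/2}\;\mathbb E_z\exp Y_c\big(\sqrt{\eta_L}\,G^\top z;\,y\big),\qquad c=\sqrt{\frac{\ell(1-\tau_L)}{L(1+\tau_L)}} .$$
The *mixture statistic* is
$$\mathcal E_G(y)=\sum_{L=1}^\infty w_L\sum_{\ell=1}^L\mathcal E_{L,\ell}(y),\qquad w_L=\frac1{L^2(L+1)},$$
with $\mathcal E_G=1$ if $G=0$. The marginal procedure selects
$$\hat S_1(t)=\{j:\mathcal E_H(\mathbf y_j)\ge t\}.$$
It does not use $s$, $K$ or the signal strength.

### 3.3 Specification of $G$ via shared domains

Fix $\epsilon\in(0,1/2)$ and an integer $L\ge1$, and let $R^2=8Q(L)/\epsilon$. The joint procedure has four steps.

1. **Splitting.** Draw independent $\delta_i\sim\text{Bernoulli}(\epsilon)$. Spots with $\delta_i=1$ are pilot spots, and the others are test spots. Let $P$ be the orthogonal projection onto the vectors that vanish on the pilot spots and sum to zero.

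2. **Pilot estimation.** Put $\tilde y_{ij}=\delta_iy_{ij}/\sqrt\epsilon$ and $h_0^2=L+d/(2a)$. For unit vectors $u$, define
$$\Psi_j(u)=\frac{\sqrt a}{h_0\sqrt\epsilon}\,\mathbb E_zY_1\big(a^{-1/2}H^\top(z+h_0u);\,\tilde{\mathbf y}_j\big).$$
Let $\hat g_j$ minimize $\sup_{\|u\|=1}|\Psi_j(u)-u^\top g|$ over $g\in\mathbb R^n$. This is the construction of Catoni and Giulini (2017), applied to $H\theta_j$.

3. **Subspace fitting.** Let $\Pi$ minimize $\operatorname{tr}\Pi$ subject to $0\preceq\Pi\preceq I$ and $\hat g_j^\top(I-\Pi)\hat g_j\le R^2$ for all $j$. Semidefinite relaxations of this kind appear in Varadarajan et al. (2007).

4. **Screening.** With $G=\Pi^{1/2}HP$, select $\hat S_1^{\rm J}(t)=\{j:\mathcal E_G(\mathbf y_j)\ge t\}$.

Learning a common subspace before solving individual problems is a familiar idea in multi-task learning (Tripuraneni et al., 2021).

### 3.4 FDR control via e-values

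Let $E_j$ be either the marginal or the joint statistic of gene $j$. We use the e-BH rule of Wang and Ramdas (2022). Given $q_0\in(0,1)$, let $\hat k$ be the largest $k\ge1$ such that at least $k$ genes have $E_j\ge p/(q_0k)$. Select the genes with $E_j\ge p/(q_0\hat k)$, and select none if there is no such $k$. We write FNR for the expected fraction of $S_1$ that is missed.

## 4 Theoretical properties of the mixture statistic

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants, and $u_n\ll v_n$ means $u_n/v_n\to0$. Asymptotic statements assume $p\to\infty$ and $s\le p/2$. Put
$$\Lambda=2a\big(\sqrt{\log p}+\sqrt{\log s}\big)^2 .$$

**Condition 1.** $\mathbb Ey_{ij}^2\le1$ for all $i$ and $j$.

**Condition 2.** $A_{\max}(\log p)^2\ll Q(\log p)$.

Condition 1 follows from the moment condition of Wang et al. (2026) with any $q\ge2$, on taking $m_j=0$ and $\sigma_j$ equal to their bound $M_q$. If $M_q$ is unknown, $\sigma_j^2=\log n$ works for large $n$ and costs a logarithmic factor in the signal.

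Condition 2 is used only in lower bounds. Since $A_{\max}\le n/r^2$ and $Q\ge d\ge n/(2r)$, it holds for every distance matrix when $(\log p)^2\ll r$.

We begin with selection consistency.

**Theorem 1.** *Assume Condition 1. Let $1\le\ell\le L$ be integers and let $0<t\le w_Le^L$. If $n\Delta_j\ge U(L,\ell)$ for all $j\in S_1$, then*
$$\mathbb P\{\hat S_1(t)\ne S_1\}\le(p-s)/t+se^{-\ell}.$$

Our default choice is
$$t=p\log p,\qquad L=\min\{k\in\mathbb N:w_ke^k\ge t\},\qquad \ell=\lceil\log(s\log p)\rceil, \tag{2}$$
where $\ell$ enters only the analysis. The error is then at most $2/\log p$. Also $L\sim\log p$ and $\ell/L-\log s/\log p\to0$, so $U(L,\ell)\sim U(\log p,\log s)$.

Since $a\le d$, we always have $U(L,\ell)\le4Q(L)\lesssim nL/r$. A signal $\Delta_j\gtrsim r^{-1+\gamma}$ therefore gives consistency for every distance matrix whenever $\log p\ll r^\gamma$. Two moments thus allow stretched-exponentially many genes.

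The next theorem lowers the signal required of each individual gene.

**Theorem 2.** *Assume Condition 1, and let $\ell,L,t$ be as in Theorem 1. Suppose that every $j\in S_1$ satisfies*
$$n\Delta_j^\star\ge\frac{64\,Q(L)}{\epsilon^2}\qquad\text{and}\qquad n\Delta_j\ge\frac{2a\big(\sqrt L+\sqrt\ell+\sqrt{2K_0}\big)^2}{(1-2\epsilon)^2}. \tag{3}$$
*Then*
$$\mathbb P\{\hat S_1^{\rm J}(t)\ne S_1\}\le(p-s)/t+se^{-\ell}+(2p+1)e^{-L}.$$

The term $d=n/r-1$ no longer appears in the requirement on $\Delta_j$. If $K_0\ll\log p$ and $\min_{S_1}n\Delta_j^\star\gg Q(\log p)$, then for any fixed $\zeta>0$ the signal $n\Delta_j\ge(1+\zeta)\Lambda$ suffices, using (2) and a small fixed $\epsilon$. In Example 1, the first requirement in (3) is met as soon as the $K$ markers are strong enough.

We now turn to necessity. We say that *selection is impossible at level $\rho$* if $\inf_{\hat S}\sup\mathbb P(\hat S\ne S_1)\to1$. The infimum is over all procedures. The supremum is over the models that satisfy Condition 1 and have $s$ relevant genes, each with $n\Delta_j\ge\rho$.

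**Theorem 3.** *Fix $\zeta\in(0,1)$.*

*(a) Selection is impossible at level $(1-\zeta)d$. Under Condition 2, it is impossible at level $(1-\zeta)Q(\log p)$. Both statements hold even for $K\le4$ and independent binary genes with variances bounded away from zero.*

*(b) Let $v$ be a unit vector with $v^\top Av>0$ and $\|v\|_\infty^2\log p\to0$. Selection is impossible at level $(1-\zeta)(v^\top Av/a)\Lambda$. This holds even for independent Gaussian genes with $K_0=1$ and known domains, namely the level sets of $v$. If $s\ge2$, one may also require $n\Delta_j^\star\ge v^\top Av/(2\|v\|_\infty^2)$ for all $j\in S_1$.*

Part (a) shows that the barrier $1/r$ comes from the latent labels, so no stronger moment assumption removes it. Since $\Delta_j^\star\ge\Delta_j$, it also shows that the first requirement in (3) has the right order.

Call $\rho$ the *threshold* if, for every fixed $\zeta\in(0,1)$, selection is impossible at level $(1-\zeta)\rho$ and uniformly consistent selection is possible at level $(1+\zeta)\rho$. We say that the threshold has *order* $\rho$ if the same holds with some positive constants in place of $1\mp\zeta$.

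**Corollary 1.** *Under Conditions 1 and 2, the threshold is $\max\{Q(\log p),\Lambda\}$ in each of the following regimes:*

| Regime | Threshold for $n\Delta_j$ |
|---|---|
| $\log s\ll\log p$ | $Q(\log p)$ |
| $a\log p\ll d$ | $d$ |
| $d\ll a\log p$ | $\Lambda$ |

*In all other cases, the upper and lower bounds differ by a factor of at most $4+o(1)$.*

**Corollary 2.** *Assume Condition 1. Let the spots be distinct points of $\mathbb R^2$ or $\mathbb R^3$ with Euclidean distance, and let $r\ll n$ and $\log p\ll n$.*

*(a) The threshold has order $n/r+\log p$. If $\log p\ll n/r$, it equals $n/r$.*

*(b) Let $s\ge2$, and restrict to models with $K_0\ll\log p$ and $\min_{S_1}n\Delta_j^\star\ge\rho^\star$, where $n/r+\log p\ll\rho^\star\ll n$. Then the threshold has order $\log p$. If also $\rho^\star\ll r$, it equals $\Lambda$.*

For the default $r=n^{0.9}$ of Wang et al. (2026) and polynomial $p$, the smallest sufficient $\Delta_j$ is thus $(1+o(1))n^{-0.9}$. With markers it drops to order $(\log p)/n$.

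Finally, we consider the FDR.

**Theorem 4.** *Assume Condition 1.*

*(a) With either statistic, the rule of Section 3.4 has $\mathrm{FDR}\le q_0$ for all $n$, $p$ and $s$.*

*(b) Let $1\le\ell\le L$ be integers with $w_Le^L\ge2p/(q_0s)$. If $\min_{S_1}n\Delta_j\ge U(L,\ell)$, the marginal rule has $\mathrm{FNR}\le2e^{-\ell}$.*

*(c) Let $p/s\to\infty$ and fix $\zeta\in(0,1)$. At level $(1+\zeta)Q(\log(p/s))$, the marginal rule with $q_0=1/\log(p/s)$ has $\mathrm{FDR}+\mathrm{FNR}\to0$. Under Condition 2, at level $(1-\zeta)Q(\log(p/s))$, every procedure has worst-case $\mathrm{FDR}+\mathrm{FNR}\ge1-o(1)$.*

The knockoff guarantee of Wang et al. (2026) is asymptotic, and it requires $s\to\infty$ and equal variances for null genes. Part (a) needs neither. Part (c) gives an exact constant with no exceptional regime.

## 5 Discussion

SVG screening has two separate costs. Locating the domains requires a signal of order $Q(\log p)/n$, and marker genes can supply it. Deciding whether a further gene varies across those domains requires only $\Lambda/n$.

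Several limitations remain. Our upper bounds concern new procedures, and we make no claim that the MM-test attains them. The procedures use a moment bound; some such input is unavoidable when only finite variance is assumed (Bahadur and Savage, 1956; Hammouda et al., 2026). They also involve Gaussian integrals and a minimax fit, whose efficient computation and empirical performance we have not studied.

Three constants are left open. The first is the selection constant when $\log s\asymp\log p\asymp d/a$. The second is the trade-off between $\Delta_j$ and $\Delta_j^\star$ when $n\Delta_j^\star\asymp Q(\log p)$. The third is the constant in $\Lambda$ for fixed $K$, since our exact lower bound uses as many domains as a top eigenvector of $A$ has values.

## Appendix A. Proof of Theorem 1

In Lemmas 1 and 2, $y$ has independent coordinates with $\mathbb Ey_i^2\le1$, and $\mu=\mathbb Ey$.

**Lemma 1.** *For $c\in(0,1]$ and $\lambda\in\mathbb R^n$,*
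$$\mathbb Ee^{Y_c(\lambda;y)}\le e^{\lambda^\top\mu+\|\lambda\|^2/2},\qquad \mathbb Ee^{-cY_c(\lambda;y)}\le e^{-c\lambda^\top\mu+c^2\|\lambda\|^2/2}.$$

The scalar inequality behind this lemma is that of Catoni (2012) when $c=1$, and it tends to one of Delyon (2009) as $c\to0$. Related pairs of quadratics occur in Nishiyama (2021).

*Proof.* Let $\kappa=(2+c)/6$ and $\kappa'=c(1+2c)/6$. The quadratics $f_1(u)=1+u+\kappa u^2$ and $f_2(u)=1-cu+\kappa'u^2$ have negative discriminants, so they are positive. Direct expansion gives
$$(c\log f_1+\log f_2)'(u)=\frac{2(1+c)\kappa\kappa'u^3}{f_1(u)f_2(u)} .$$
Thus $c\log f_1+\log f_2$ attains its minimum, zero, at $u=0$. Hence $f_1^{-c}\le f_2$. Independence and $1+x\le e^x$ give
$$\mathbb E\prod_if_1(\lambda_iy_i)\le e^{\lambda^\top\mu+\kappa\|\lambda\|^2},\qquad \mathbb E\prod_if_1(\lambda_iy_i)^{-c}\le e^{-c\lambda^\top\mu+\kappa'\|\lambda\|^2}.$$
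Finally, $\kappa+(1-c)/6=1/2$ and $\kappa'-c(1-c)/6=c^2/2$. ∎

For a unit vector $u$ and $h>0$, a change of measure and Jensen's inequality give
$$\log\mathbb E_ze^{F(z)}\ge\mathbb E_zF(z+hu)-h^2/2. \tag{4}$$
We apply this only to functions $F$ of at most quadratic growth.

**Lemma 2.** *(a) If $G\mu=0$, then $\mathbb E\,\mathcal E_G(y)\le1$.*

*(b) If $G\ne0$ and $\|G\mu\|^2\ge U_G(L,\ell)$ for integers $1\le\ell\le L$, then $\mathbb P\{\mathcal E_G(y)<w_Le^L\}\le e^{-\ell}$.*

*Proof.* (a) The case $G=0$ is trivial. Otherwise, Lemma 1 and the identity $\mathbb E_ze^{\eta\|G^\top z\|^2/2}=\det(I-\eta G^\top G)^{-1/2}$ give $\mathbb E\,\mathcal E_{L,\ell}\le1$. Also $\sum_LLw_L=1$.

(b) Write $Q,\eta,\tau$ for $Q_G(L),\eta_L,\tau_L$. Put
$$h^2=\eta Q=2L-\log\det(I-\eta G^\top G),\qquad u=\frac{G\mu}{\|G\mu\|},\qquad\lambda=\sqrt\eta\,G^\top(z+hu).$$
By (4), $\log\mathcal E_{L,\ell}\ge L-h^2+\mathbb E_zY_c(\lambda;y)$.

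Let $Z=\mathbb E_z\{Y_c(\lambda;y)-\lambda^\top\mu+c\|\lambda\|^2/2\}$. Jensen's inequality and Lemma 1 give $\mathbb Ee^{-cZ}\le1$. So $Z\ge-\ell/c$ with probability at least $1-e^{-\ell}$. Moreover,
$$\mathbb E_z\lambda^\top\mu=\frac{h^2\|G\mu\|}{\sqrt Q},\qquad \mathbb E_z\|\lambda\|^2\le\eta(a_Gh^2+d_G)\le(1+\tau)h^2 .$$
Since $h^2\ge2L+\eta d_G=2L+\tau h^2$, we also have $\ell/c\le h^2\ell(1-\tau)/(2cL)$. On the event $Z\ge-\ell/c$, therefore,
$$\log\mathcal E_{L,\ell}-L\ge h^2\Big\{\frac{\|G\mu\|}{\sqrt Q}-1-\frac{c(1+\tau)}2-\frac{\ell(1-\tau)}{2cL}\Big\}.$$
For our choice of $c$, the last two fractions add up to $\sqrt{(1-\tau^2)\ell/L}$. The right side is thus nonnegative, and $\mathcal E_G\ge w_L\mathcal E_{L,\ell}\ge w_Le^L$. ∎

**Proof of Theorem 1.** We have $H\mathbb E\mathbf y_j=H\theta_j$. By Lemma 2(a) and Markov's inequality, a null gene is selected with probability at most $1/t$. By Lemma 2(b), a relevant gene is missed with probability at most $e^{-\ell}$. Sum over the genes. ∎

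## Appendix B. Proof of Theorem 2

Write $g_j=H\theta_j$ and $Q=Q(L)$.

*Step 1: the pilot estimates.* Fix $j\in[p]$. The $\tilde y_{ij}$ are independent in $i$ and have second moments at most one. Also $H\mathbb E\tilde{\mathbf y}_j=\sqrt\epsilon\,g_j$. Put $\lambda=a^{-1/2}H^\top z$. By Lemma 1 and Markov's inequality, with probability at least $1-e^{-L}$,
$$\mathbb E_z\exp\{Y_1(\lambda;\tilde{\mathbf y}_j)-\lambda^\top\mathbb E\tilde{\mathbf y}_j-\|\lambda\|^2/2\}\le e^L .$$
On this event, (4) and (1) give, for all unit vectors $u$ at once,
$$\Psi_j(u)-u^\top g_j\le\frac{\sqrt a}{h_0\sqrt\epsilon}\Big(\frac{h_0^2+d/a}2+\frac{h_0^2}2+L\Big)=\sqrt{\frac{2(d+2aL)}\epsilon}\le\frac R2 .$$
Since $(1+x+x^2/2)(1-x+x^2/2)\ge1$ and $z$ is symmetric, $\Psi_j(u)\ge-\Psi_j(-u)$. Hence $\sup_u|\Psi_j(u)-u^\top g_j|\le R/2$. The minimizer $\hat g_j$ satisfies the same bound, so
$$\|\hat g_j-g_j\|\le R. \tag{5}$$

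*Step 2: the effect of splitting.* Let $v=\mathbb E\mathbf y_j\in[-1,1]^n$, and let $\bar v$ be its average over the test spots, or zero if there are none. Put $\xi_i=\epsilon-\delta_i$. Then $(Pv)_i=(1-\epsilon+\xi_i)(v_i-\bar v)$ and $Pv=P\theta_j$. With $\circ$ denoting the entrywise product,
$$HP\theta_j-(1-\epsilon)g_j=H(\xi\circ v)-\bar vH\xi .$$
Hoeffding's lemma gives $\mathbb Ee^{2\lambda^\top(\xi\circ v)}\le e^{\|\lambda\|^2/2}$. Take $\lambda=\sqrt{\eta_L}H^\top z$ and average over $z$ to get
$$\mathbb E\exp\{2\eta_L\|H(\xi\circ v)\|^2\}\le\det(I-\eta_LA)^{-1/2}=e^{\eta_LQ/2-L}.$$
Thus $\|H(\xi\circ v)\|\le\sqrt Q/2$ with probability at least $1-e^{-L}$. The same holds for $\|H\xi\|$. When both bounds hold,
$$\|HP\theta_j-(1-\epsilon)g_j\|\le\sqrt Q. \tag{6}$$
Let $\Omega$ be the event that (5) and (6) hold for all $j\in[p]$. It depends only on the split and the pilot rows, and $\mathbb P(\Omega^c)\le(2p+1)e^{-L}$.

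*Step 3: the fitted matrix retains the signal.* On $\Omega$, the projection onto the span of $g_1,\dots,g_p$ is feasible for the semidefinite program. So $\operatorname{tr}\Pi\le K_0$, which gives $d_G\le aK_0$. Also $a_G\le a$.

The constraints and (5) give $\|(I-\Pi)^{1/2}g_l\|\le2R$ for every $l$. For $j\in S_1$, write $\theta_j=\sum_lb_l\theta_l$ with $\|b\|_1=\omega_j$. By linearity,
$$\|(I-\Pi)^{1/2}g_j\|\le2R\,\omega_j,\qquad\|HP\theta_j-(1-\epsilon)g_j\|\le\sqrt Q\,\omega_j .$$
The first part of (3) says that $\omega_j^2\le\epsilon^2\|g_j\|^2/(64Q)$. Hence
$$\|\Pi^{1/2}g_j\|^2\ge\|g_j\|^2-4R^2\omega_j^2\ge(1-\epsilon/2)\|g_j\|^2,$$
$$\|G\theta_j\|\ge\{(1-\epsilon)(1-\epsilon/2)-\epsilon/8\}\|g_j\|\ge(1-2\epsilon)\sqrt{n\Delta_j}.$$
In particular $G\ne0$. By (1) and $\ell\le L$,
$$\sqrt{U_G(L,\ell)}\le\big(\sqrt{aK_0}+\sqrt{2aL}\big)\big(1+\sqrt{\ell/L}\big)\le\sqrt{2a}\big(\sqrt L+\sqrt\ell+\sqrt{2K_0}\big).$$
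The second part of (3) now gives $\|G\theta_j\|^2\ge U_G(L,\ell)$.

*Step 4: screening.* Condition on the split and the pilot rows. Then $G$ is fixed, $G\mathbf 1=0$, and the test rows keep their original independent distributions. The columns of $G$ at the pilot spots vanish, so we may replace the pilot coordinates by zero and apply Lemma 2. Each null statistic has conditional mean at most one. On $\Omega$, each relevant gene is missed with conditional probability at most $e^{-\ell}$. A union bound completes the proof. ∎

## Appendix C. Proof of Theorem 3

We first show that random signs reach the Gaussian bound $Q(L)$.

**Lemma 3.** *Let $\xi$ be uniform on $\{-1,1\}^n$ and fix $\zeta\in(0,1)$.*

*(a) $\mathbb P\{\xi^\top A\xi\ge(1-\zeta)d\}\ge\zeta^2/3$.*

*(b) If $L\to\infty$ and $A_{\max}L^2\ll Q(L)$, then eventually*
$$\mathbb P\{\xi^\top A\xi\ge(1-\zeta)^4Q(L)\}\ge e^{-(1-\zeta/2)L}.$$

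*Proof.* Part (a) is the Paley–Zygmund inequality, since $\xi^\top A\xi$ has mean $d$ and second moment at most $d^2+2\|A\|_F^2\le3d^2$.

For (b), write $Q=Q(L)$ and $Q_1=(1-\zeta)^3Q$. Constants may depend on $\zeta$. If $Q_1\le d$, part (a) suffices. So assume $Q_1>d$. Then (1) gives $Q\asymp aL$, and in particular $a=o(Q)$.

*A tilted distribution.* The function $f(\eta)=\operatorname{tr}\{A(I-\eta A)^{-1}\}$ increases from $f(0)=d$. Choose $0<\eta\le(1-\zeta)/a$ and $b\ge0$ such that $f(\eta)+ab^2=Q_1$, with $b=0$ unless $\eta=(1-\zeta)/a$. Let $v$ be a unit top eigenvector of $A$, and draw
$$\lambda\sim N(bv,\Sigma),\qquad\Sigma=\eta A(I-\eta A)^{-1}.$$
Then $\mathbb E\|\lambda\|^2=\eta f(\eta)+b^2\le Q/a\lesssim L$, and $\mathbb E\lambda\lambda^\top\preceq(\zeta^{-1}+b^2)A/a$. Therefore
$$\mathbb E\sum_i\lambda_i^4\le3\Big(\max_i\mathbb E\lambda_i^2\Big)\mathbb E\|\lambda\|^2\lesssim\frac{L^2A_{\max}}a\lesssim\frac{L^3A_{\max}}Q=o(L). \tag{7}$$
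Given $\lambda$, let $\xi'$ have independent $\pm1$ coordinates with means $\nu_i=\tanh\lambda_i$.

*Concentration.* The variable $\lambda^\top A\lambda$ has mean $Q_1-d$. Its variance is
$$2\operatorname{tr}\{(A\Sigma)^2\}+4b^2v^\top A\Sigma Av\le4aQ/\zeta=o(Q^2).$$
Since $|x-\tanh x|\le x^2$, (7) gives $\|H(\nu-\lambda)\|^2\le a\sum_i\lambda_i^4=o_P(Q)$. Hence $\nu^\top A\nu=Q_1-d+o_P(Q)$.

Given $\lambda$, the mean of $\xi'^\top A\xi'$ is $\nu^\top A\nu+d-\sum_iA_{ii}\nu_i^2$. The last sum is at most $(ad\sum_i\lambda_i^4)^{1/2}=o_P(Q)$. The conditional variance is at most a constant times
$$\|A\nu\|^2+\|A\|_F^2\le a(\nu^\top A\nu+d)=o_P(Q^2).$$
So $\xi'^\top A\xi'=Q_1+o_P(Q)$. With probability tending to one, we thus have both $\sum_i\lambda_i^4\le\zeta L$ and
$$\xi'\in\mathcal B:=\{x:(1-\zeta)^4Q\le x^\top Ax\le(1-\zeta)^2Q\}.$$

*Change of measure.* Given $\lambda$, the density of $\xi'$ with respect to the law of $\xi$ is $e^{\lambda^\top x}/\prod_i\cosh\lambda_i$. Since $\log\cosh u\ge u^2/2-u^4/12$,
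$$1-o(1)\le e^{\zeta L/12}\,\mathbb P(\xi\in\mathcal B)\,\sup_{x\in\mathcal B}\mathbb E_\lambda e^{\lambda^\top x-\|\lambda\|^2/2}. \tag{8}$$
The last expectation is the ratio of the $N(bv,(I-\eta A)^{-1})$ and $N(0,I)$ densities at $x$. Its logarithm is
$$\tfrac12\log\det(I-\eta A)+\tfrac\eta2x^\top Ax+(1-\eta a)\big(b\,v^\top x-b^2/2\big).$$
The third term vanishes if $b=0$. Otherwise $1-\eta a=\zeta$, and the term is at most
$$\frac{\zeta(v^\top x)^2}{2}\le\frac{\zeta\eta\,x^\top Ax}{2(1-\zeta)}.$$
On $\mathcal B$, the logarithm is therefore at most
$$\tfrac12\log\det(I-\eta A)+\tfrac12(1-\zeta)\eta Q\le\tfrac{1-\zeta}2\{\log\det(I-\eta A)+\eta Q\}\le(1-\zeta)L,$$
where the last step uses the definition of $Q$. Substituting in (8) proves (b). ∎

**Proof of Theorem 3(a).** We specify the distribution of the standardized data. Let $\rho$ be $d$, or $Q(\log p)$ under Condition 2. Choose $\zeta_1$ with $(1-\zeta_1)^6=1-\zeta$, and put
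$$\mathcal C=\{x\in\{-1,1\}^n:x^\top Ax\ge(1-\zeta_1)^4\rho\},\qquad\pi=2^{-n}\#\mathcal C. \tag{9}$$
Lemma 3 gives $p\pi\to\infty$.

Let $P_x$ be the law of independent signs with means $(1-\zeta_1)x_i$, and let $P_0$ be the uniform law. For $x\in\mathcal C$, a gene with law $P_x$ has $n\Delta_j\ge(1-\zeta)\rho$. The average of $P_x$ over all of $\{-1,1\}^n$ is $P_0$. So its average over $\mathcal C$ is at most $P_0/\pi$ as a measure.

Fix $x^0\in\mathcal C$ and give the first $s-1$ genes the law $P_{x^0}$. Choose $J$ uniformly among the other $N=p-s+1$ genes, and choose $x$ uniformly in $\mathcal C$. Give gene $J$ the law $P_x$ and the remaining genes the law $P_0$, all independently. The domains are the level sets of $i\mapsto(x_i^0,x_i)$, so $K\le4$.

Let $\mathbb P_0$ be the law under which all $N$ of these genes follow $P_0$. The average success probability of any procedure is at most
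$$\frac1{N\pi}\sum_{j=s}^p\mathbb P_0\{\hat S=[s-1]\cup\{j\}\}\le\frac1{N\pi}\to0. \qquad ∎$$

**Proof of Theorem 3(b).** This is the usual Gaussian comparison of extremes; compare Butucea et al. (2018). Put
$$b=\sqrt{2(1-\zeta)}\big(\sqrt{\log p}+\sqrt{\log s}\big),\qquad\varsigma^2=1-b^2\|v\|_\infty^2\to1.$$
Let null genes follow $N(0,\varsigma^2I)$ and relevant genes follow $N(bv,\varsigma^2I)$.

If $s\ge2$, make one fixed relevant gene a marker instead, with law $N(v/(\sqrt2\|v\|_\infty),I/2)$. Eventually the marker has the largest signal. All profiles are multiples of its profile, which gives $K_0=1$ and the stated bound on $\Delta_j^\star$.

Place the other relevant genes uniformly at random among the non-marker genes. The Bayes rule picks those with the largest values of $v^\top\mathbf y_j$. The largest null value is $\sqrt{2\log p}+o_P(\sqrt{\log p})$. The smallest relevant value is
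$$b-\sqrt{2\log s}+o_P(\sqrt{\log p})\le\sqrt{2(1-\zeta)\log p}+o_P(\sqrt{\log p}).$$
So the Bayes rule fails with probability tending to one. ∎

## Appendix D. Proofs of the corollaries

**Proof of Corollary 1.** A unit top eigenvector $v$ of $A$ satisfies $\|v\|_\infty^2\le A_{\max}/a$. Whenever $\Lambda\ge Q(\log p)$, we have $a\ge Q(\log p)/(8\log p)$, so Condition 2 gives $\|v\|_\infty^2\log p\to0$. The two parts of Theorem 3 thus give the lower bound $\max\{Q(\log p),\Lambda\}$.

Theorem 1 with (2) gives the upper bound $U=U(\log p,\log s)\le4Q(\log p)$. In the first regime, $U\sim Q(\log p)$. In the second, (1) gives $Q(\log p)\sim d$ and $\tau_{\log p}\to1$, so $U\sim d$. In the third, $Q(\log p)\sim2a\log p$ and $\tau_{\log p}\to0$, so $U\sim\Lambda$. ∎

**Lemma 4.** *In the setting of Corollary 2, $a\asymp1$ and $A_{\max}\lesssim1/r$. Moreover, some $x\in\{-1,1\}^n$ has $x^\top Ax\gtrsim n$.*

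*Proof.* The upper bounds use the cone argument of Stone (1977). Cover space by $C_1$ cones with apex at spot $l$ and angular diameter less than $\pi/3$, where $C_1$ is an absolute constant. In one cone, consider the spots $i\ne l$ with $l\in\mathfrak N(i)$. The one farthest from $l$ is strictly closer to each of the others than to $l$. Its neighborhood thus contains $l$ and all the others, so there are at most $r$ such spots.

Each spot therefore lies in at most $C_1r+1$ neighborhoods, which gives $A_{\max}\lesssim1/r$. The row sums of $W$ are one and its column sums are at most $C_1+1$. Since $H=W(I-n^{-1}\mathbf 1\mathbf 1^\top)$, we get $a\le\|W\|^2\le C_1+1$.

The lower bound uses a smallest-ball argument, as in Har-Peled (2011). Let $C_2$ balls of radius $1/4$ suffice to cover a ball of radius $2$. Let $B(o,\varrho)$ be a smallest closed ball containing at least $n/(2C_2)$ spots. For large $n$, $\varrho>0$. Cover $B(o,2\varrho)$ by $C_2$ balls of radius $\varrho/4$. By minimality each holds fewer than $n/(2C_2)$ spots, so $B(o,2\varrho)$ holds at most $n/2$.

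The covering balls with at most $r$ spots hold at most $C_2r$ spots in total. Every other spot of $B(o,\varrho)$ has $r$ further spots within distance $\varrho/2$, so its neighborhood lies in $B(o,2\varrho)$.

Set $x_i=1$ on $B(o,2\varrho)$ and $x_i=-1$ elsewhere. The mean of $x$ is nonpositive, so $(Hx)_i\ge1$ for at least $n/(2C_2)-C_2r\gtrsim n$ spots. This also gives $a\gtrsim1$. ∎

**Proof of Corollary 2.** By Lemma 4 and (1), $Q(\log p)\asymp n/r+\log p$ and $\Lambda\asymp\log p$. If $\log p\ll n/r$, then $U(\log p,\log s)\sim d\sim n/r$. Theorems 1 and 2 now give the upper bounds.

For the lower bounds, Theorem 3(a) gives the level $d$. Theorem 3(b) with $v=x/\sqrt n$ gives a level of order $\log p$, and for $s\ge2$ it allows $n\Delta_j^\star\gtrsim n\gg\rho^\star$.

If $\rho^\star\ll r$, take $v$ to be a top eigenvector instead. Then $\|v\|_\infty^2\lesssim1/r$ and $\log p\ll r$. So Theorem 3(b) gives the level $\Lambda$, with $n\Delta_j^\star\gtrsim r\gg\rho^\star$. ∎

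## Appendix E. Proof of Theorem 4

(a) This is the argument of Wang and Ramdas (2022). If any gene is selected, then at least $\hat k$ are, and each has $1/\hat k\le q_0E_j/p$. So the false discovery proportion is at most $(q_0/p)\sum_{j\in S_0}E_j$. For null genes, $\mathbb EE_j\le1$ by Lemma 2(a) and Step 4 of Appendix B. Neither uses a signal condition.

(b) Let $M$ count the relevant genes with $E_j<w_Le^L$. By Lemma 2(b), $\mathbb EM\le se^{-\ell}$. If $M\le s/2$, then $\hat k\ge s-M$ and the other $s-M$ relevant genes are all selected. In every case, the missed fraction is at most $2M/s$.

(c) For the upper bound, use (a) and (b) with the smallest admissible $L$ and with $\ell=\lceil\sqrt L\rceil$. Then $L\sim\log(p/s)$ and $U(L,\ell)\sim Q(\log(p/s))$.

For the lower bound, note that $L^2/Q(L)$ is nondecreasing. So Condition 2 lets us apply Lemma 3 at $L=\log(p/s)$. Define $\mathcal C$ and $\pi$ by (9) with $\rho=Q(\log(p/s))$, and let $N=\lfloor p/s\rfloor$. Then $N\pi\to\infty$.

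Form $N$ independent groups, each consisting of $s$ identical genes, and let any remaining genes be independent with law $P_0$. A uniformly chosen group $J$ has law $P_x$, with $x$ uniform in $\mathcal C$. The other groups have law $P_0$.

Put $m=\sqrt{N\pi}$. Let $\phi_k$ be the selected fraction of group $k$ if $\#\hat S\le ms$, and zero otherwise. Then $\sum_k\phi_k\le m$, so the density bound of Appendix C gives $\mathbb E\phi_J\le m/(N\pi)=1/m$.

If $\#\hat S>ms$, the false discovery proportion is at least $1-1/m$. Otherwise, the missed fraction is $1-\phi_J$. The average of $\mathrm{FDR}+\mathrm{FNR}$ is therefore at least $1-2/m\to1$. ∎
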